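# PREDICTING THE COST OF BACKTRACKING WITHOUT A HEURISTIC: OPTIMAL EXPONENTS FOR HEREDITARY SEARCH TREES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sampling estimates of the size of a search tree are usually justified by assuming that the tree is homogeneous. We replace this assumption by a property that many backtrack programs already have: their pruning test is hereditary. For fixed $\epsilon>0$, the size of any downward-closed family of subsets of an $n$-set can be estimated within $1\pm\epsilon$, with probability at least $3/4$, using $O(1.0873^n)$ membership tests and polynomial space. The best general bound previously known to us is about $2^{n/2}$. For families of size $2^{\sigma n}$ we determine the optimal exponent for every $0<\sigma<1$, and one simple sampler attains it without knowing $\sigma$. On the independent sets of any graph, that sampler takes time $O(1.0505^n)$. We also treat constraint satisfaction over a fixed domain of size $q$, with any consistency test closed under restriction. For most variable orders, the size of the search tree down to depth $d$ can be estimated with $q^{d/4+o(d)}$ tests.

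**Key words.** search tree, cost estimation, approximate counting, hereditary family, query complexity, Monte Carlo method

**AMS subject classifications.** 68Q25, 68W20, 65C05

## 1. Introduction

A prediction of the cost of a backtrack search is useful if it is much cheaper than the search and if it can be trusted. Random probing gives cheap, unbiased predictions. Trust is harder to obtain, because most of the tree may hang below a few nodes that no probe has met.

Knuth [9] introduced the estimator that follows one random path, and Purdom [15] allowed the probe to branch. Chen's heuristic sampling [4] groups the nodes into strata and keeps a weighted representative of each. Chen bounded its variance in terms of the variation of subtree sizes within a stratum, and he showed that this variation is small for the independent sets of a random graph with edge probability $1/2$. Population methods have also been analyzed on random trees [18]. Some assumption is unavoidable, since Stockmeyer [16] proved an exponential lower bound for arbitrary trees.

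For worst-case inputs, the general method we know of is to enumerate or sample [5], [17]. A family of $N$ subsets of an $n$-set is listed if it is small, and is estimated by testing random subsets if it is large. This costs about $\min(N,2^n/N)\le 2^{n/2}$ tests. When $N\le2^{n/2}$, the prediction is as expensive as the search.

We show that much more is possible when the pruning test is *hereditary*, meaning that every part of an acceptable partial solution is acceptable. If the elements of a solution are revealed in random order, an appreciable share of a large family cannot pass through a very small set of partial solutions. This fact tells us how many representatives each level of the tree needs. It also gives a stopping rule that is valid for every input.

For a search over subsets with a black-box hereditary test, we obtain the exact exponential cost of prediction as a function of the size of the tree (Theorems 8 and 11). For a tree with $2^{\sigma n}$ nodes, where $\sigma>0$ is fixed, this cost is a power of the size strictly less than one. It is always $O(1.0873^n)$. The same theorems determine the query exponent for estimating, to fixed relative error, the probability of a monotone event in $n$ independent bits of any fixed common bias. For a search over assignments from a fixed domain, we prove a corresponding bound for most variable orders (Theorem 10). At full depth it is optimal among estimators confined to the given tree (Theorem 12).

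For Chen's example of independent sets, the bound improves to $O(1.0505^n)$ on every graph (Theorem 9). Approximation algorithms designed for this problem have bases $1.2041$ [7] and $1.1869$ [5]. Two very recent preprints [11], [19] report, or build on, subexponential exact counting for explicitly given constraint systems. On graphs, such algorithms would eventually overtake every bound of the form $c^n$. They do not affect the results for black-box tests, where our lower bounds are unconditional.

We first formulate the two kinds of search and describe the sampler. We then analyze its accuracy and cost, and finish with the lower bounds.

## 2. Problem formulation

As in [4], we have a rooted tree with a nonnegative mass $f(v)$ at each node, and we want to estimate

$$\varphi=\sum_v f(v).$$

A *step* is a call to the pruning test, an arithmetic operation, or the toss of a biased coin.

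In a *subset search*, we are given a membership test for a nonempty family $\mathcal F$ of subsets of $\{1,\dots,n\}$. The family is hereditary: every subset of a member is a member. The usual backtrack program adds elements in increasing order and visits $|\mathcal F|$ nodes. If a cost function increases under inclusion, the sets within a given cost bound also form a hereditary family. Thus the problem includes predicting a pass of iterative deepening.

For any family $\mathcal H$, write

$$Z_{\mathcal H}(\lambda)=\sum_{S\in\mathcal H}\lambda^{|S|}.$$

We fix $\Lambda>0$ and estimate $\varphi=Z_{\mathcal F}(\Lambda)$. The choice $\Lambda=1$ gives $|\mathcal F|$. In general, $\varphi/(1+\Lambda)^n$ is the probability that a random set belongs to $\mathcal F$, when each element is included independently with probability

$$a=\Lambda/(1+\Lambda).$$

In an *assignment search*, there are $n$ variables with a common domain of fixed size $q\ge2$. We are given a test for a nonempty collection $\mathcal C$ of partial assignments that is closed under restriction. For example, the test may check that no constraint is violated, or that unit propagation or arc consistency finds no contradiction. Given an order of the variables and a depth limit $d\le n$, the nodes at depth $k\le d$ are the members of $\mathcal C$ that assign exactly the first $k$ variables. Here $f=1$, so $\varphi$ is the number of nodes.

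Throughout, $n,d\ge2$ and $0<\epsilon\le1/2$. Implied constants may depend on $\Lambda$ or $q$. We write $\Delta(n,\epsilon)$ for a factor of the form

$$\epsilon^{-4}\exp\Big(O\big(\sqrt{n\ln(n/\epsilon)}\big)\Big).$$

It absorbs polynomials in $n$, and it is $e^{o(n)}$ whenever $\epsilon=e^{-o(n)}$.

## 3. Scheduled sampling

We stratify by depth. Heuristic sampling fixes the number of representatives of a stratum and computes their weight. Here we fix the weight and let the number of representatives vary.

A *probe* is a partial backtrack search that follows each edge from depth $k$ to depth $k+1$ independently with probability $\rho_k$. It reaches a given node at depth $k$ with probability $1/w_k$, where

$$w_k=(\rho_0\rho_1\cdots\rho_{k-1})^{-1}.$$

Writing $|v|$ for the depth of $v$, we see that the sum of $w_{|v|}f(v)$ over the nodes reached is an unbiased estimate of $\varphi$.

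The schedule $\rho_k=\rho_k(s)$ depends on a guess $\beta^s$ for $\varphi$, where $\beta>1$ is fixed and $s$ is an integer. Large guesses are cheap to try, and guesses that do not exceed $\varphi$ will be shown to give accurate estimates. The algorithm in Fig. 1 therefore lowers the guess until the estimate is well above it. Apart from counters, it stores only a recursion stack.

```
Algorithm SCH
input: a tree with masses f, a base β, a largest guess s_max,
       a schedule ρ_k(s), and a number of probes K;
output: an estimate of φ;
begin
  L ← 20β/(β − 1);
  for s ← s_max down to 0 do
    X ← 0;
    repeat K times Probe(root, 0, 1);
    if X/K ≥ Lβ^s or s = 0 then return X/K;
end.

procedure Probe(v, k, w)
  X ← X + w f(v);
  for each child v' of v do
    with probability ρ_k(s) do Probe(v', k + 1, w/ρ_k(s));
```

FIG. 1. *Scheduled sampling.*

**3.1. The two schedules.** For a subset search, we probe the tree of *all orderings* of members of $\mathcal F$. Its nodes are the sequences of distinct elements whose underlying set lies in $\mathcal F$, and a child appends one element. A node at depth $k$ has mass $\Lambda^k/k!$, so the total mass is $Z_{\mathcal F}(\Lambda)$. We take

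$$\beta=1+\Lambda,\qquad s_{\max}=n,\qquad \rho_k(s)=\frac1{\max\{1,\ s-k,\ (k+1)/\Lambda\}}. \tag{1}$$

For an assignment search, we probe the search tree itself, with

$$\beta=2,\qquad s_{\max}=\lceil\log_2((d+1)q^d)\rceil,\qquad \rho_k(s)=2^{-s/d}. \tag{2}$$

In both cases $s^*=\log_\beta\varphi$ lies between $0$ and $s_{\max}$.

**3.2. An example.** Let $\Lambda=1$. Let $\mathcal F$ consist of all sets of size at most $k$, together with all subsets of an unknown $t$-set $U$. Suppose that $k<t/2$ and that the two parts have comparable sizes.

Under the guess $s=t$, we have $\rho_j=1/(t-j)$ for $j<t/2$. A node inside $U$ at depth $j$ has $t-j$ children inside $U$. Hence a probe holds one node inside $U$, on average, at each depth up to $t/2$, although it does not know $U$. The price is an average of $\binom nk/\binom tk$ nodes at depth $k$. We will show that, to exponential order, no hereditary family of the same size is harder.

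## 4. Analysis

We first reduce accuracy to the absence of bottlenecks in the tree. We then establish this property for each kind of search.

**4.1. Preliminaries.** Let $\hat\varphi$ be the average of $K$ probes. Its variance can be dominated by nodes of negligible total mass, so we set these nodes aside, as is done for importance sampling in [3]. The remaining calculation is the usual one for percolation on trees [13].

LEMMA 1. *Let the tree have height at most $d$. Suppose that some nodes, of total mass at most $\xi\varphi$, are declared bad. Let $\Phi^\circ(v)$ be the mass of the other nodes in the subtree rooted at $v$. If $w_{|v|}\Phi^\circ(v)\le B\varphi$ for every $v$, then*

$$\mathbf E|\hat\varphi-\varphi|\le\Big(2\xi+\sqrt{(d+1)B/K}\Big)\varphi .$$

*Proof.* The bad nodes contribute a nonnegative variable of mean at most $\xi\varphi$. Its mean absolute deviation is at most $2\xi\varphi$.

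Let $X^\circ$ be the contribution of the other nodes to one probe. Two nodes $u,v$ with last common ancestor $z$ are both reached with probability $w_{|z|}/(w_{|u|}w_{|v|})$. Therefore

$$\mathbf E(X^\circ)^2\le\sum_z w_{|z|}\Phi^\circ(z)^2\le B\varphi\sum_z\Phi^\circ(z)\le(d+1)B\varphi^2 .$$

Averaging $K$ independent probes divides the variance by $K$. $\square$

The same error bound holds when the probes are used to sum any function between $0$ and $f$. Unequal processing costs of bounded ratio can thus be estimated from the same sample.

Next we justify the stopping rule. With $L$ as in Fig. 1, put

$$\eta=\frac{\epsilon}{20(\log_\beta(2L)+2)} .$$

LEMMA 2. *Suppose that $\mathbf E|\hat\varphi-\varphi|\le\eta\varphi$ in every round with $s\le s^*$. Suppose also that a probe visits at most $M$ nodes on average whenever $\beta^s\ge\varphi/(2L\beta)$. Then, with probability at least $3/4$, SCH returns a value in $(1\pm\epsilon)\varphi$ after visiting at most $20(s_{\max}+1)KM$ nodes.*

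*Proof.* Imagine that all rounds are performed. By unbiasedness and Markov's inequality, the probability that some round with $s>s^*$ meets the stopping condition is at most

$$\sum_{s>s^*}\beta^{s^*-s}/L\le1/20 .$$

Consider the window of integers $s\ge0$ with $s^*-\log_\beta(2L)-1<s\le s^*$. It is nonempty and has at most $\log_\beta(2L)+2$ members. With probability at least $19/20$, all its rounds give values in $(1\pm\epsilon)\varphi$. Its least member either is $0$ or satisfies $L\beta^s\le\varphi/2$. Outside the two exceptional events, SCH therefore stops in the window with a correct answer.

All rounds in or above the window have $\beta^s\ge\varphi/(2L\beta)$. The probability that together they visit more than $20(s_{\max}+1)KM$ nodes is at most $1/20$. $\square$

**4.2. Absence of bottlenecks.** We use the image-size bound of Ahlswede, Gács, and Körner [1], in the sharpened form due to Liu, van Handel, and Verdú [12]. The appendix contains a proof of the version stated here. Let $D(\cdot\|\cdot)$ denote relative entropy. For $0<\delta<1$, define

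$$\Gamma(\alpha,n,\delta)=\delta^{-1}\exp\Big(2\sqrt{\alpha n\ln(1/\delta)}\Big).$$

LEMMA 3. *Let $W(y|x)$ be a channel between finite sets $\mathcal X$ and $\mathcal Y$. Let $\nu$ be a positive distribution on $\mathcal X$, and let $\nu'=\nu W$. Suppose that $0<\theta\le1$, that $W(y|x)\le\alpha\nu'(y)$ for all $x,y$, and that*

$$D(PW\|\nu')\le\theta D(P\|\nu)\quad\text{for every distribution }P. \tag{3}$$

*Draw $x$ from $\nu^n$ conditioned on a nonempty set $A\subseteq\mathcal X^n$. Obtain $y$ by passing its coordinates independently through $W$. If $\mathcal H\subseteq\mathcal Y^n$ satisfies*

$$\nu'^n(\mathcal H)\le\nu^n(A)^\theta/\Gamma(\alpha,n,\delta),$$

*then $\mathbf P(y\in\mathcal H)\le\delta$.*

For subsets, the relevant channel keeps each element with probability $p$. In the next lemma, a number in $[0,1]$ stands for the Bernoulli distribution with that mean.

LEMMA 4. *Let $0<a,p<1$ and $\theta=\ln(1-pa)/\ln(1-a)$. Then $D(px\|pa)\le\theta D(x\|a)$ for $0\le x\le1$.*

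*Proof.* Put $\psi(x)=\theta D(x\|a)-D(px\|pa)$. Then $\psi(0)=\psi(a)=\psi'(a)=0$. By Rolle's theorem, applied twice, $\psi''(x_0)=0$ for some $x_0\in(0,a)$. Moreover,

$$\psi''(x)=\frac{\theta-p+p(1-\theta)x}{x(1-x)(1-px)},$$

and the numerator is increasing because $\theta<1$. Thus $\psi$ is convex on $[x_0,1]$, where its minimum is $\psi(a)=0$. On $[0,x_0]$ it is concave, with nonnegative values at both ends. $\square$

The Kruskal–Katona theorem [8], [10] implies that $\binom sj$ sets of size $j$ have at least $\binom sk$ subsets of size $k\le j$. We need an analogue for families that meet only a small fraction of the chains leading to the given sets.

THEOREM 5. *Let $Z_{\mathcal F}(\Lambda)=(1+\Lambda)^{s^*}$, and put $\Gamma=\Gamma(\alpha,n,\delta)$ with $\alpha=1+\max(\Lambda,1/\Lambda)$. Choose $S\in\mathcal F$ with probability proportional to $\Lambda^{|S|}$, and order it uniformly at random. Suppose that a family $\mathcal H$ satisfies*

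$$Z_{\mathcal H}(\lambda)\le(1+\lambda)^{s^*}/\Gamma\qquad\text{for all }0<\lambda\le\Lambda. \tag{4}$$

*Then the probability that some initial segment of $S$, possibly empty or all of $S$, belongs to $\mathcal H$ is at most $(n+1)\delta$.*

*Proof.* Generate the order by giving the elements independent uniform arrival times in $[0,1]$. Let $S_p$ be the part of $S$ that has arrived by time $p$.

Fix $0<p<1$. Take $\nu$ to be Bernoulli with mean $a$. Let $W$ send $0$ to $0$, and send $1$ to $1$ with probability $p$. Then $\nu'$ has mean $pa$, and $W(y|x)\le\alpha\nu'(y)$ because $\alpha=\max(1/a,1/(1-a))$. Lemma 4 gives (3).

Put $\lambda=pa/(1-pa)$. Then $\lambda<\Lambda$ and $1+\lambda=(1+\Lambda)^\theta$. Consequently,

$$\nu^n(\mathcal F)^\theta=(1+\lambda)^{s^*-n},\qquad \nu'^n(\mathcal H)=Z_{\mathcal H}(\lambda)(1+\lambda)^{-n}.$$

By (4) and Lemma 3, $\mathbf P(S_p\in\mathcal H)\le\delta$.

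Given $S$ and its order, each initial segment equals $S_p$ during an interval of expected length $1/(|S|+1)\ge1/(n+1)$. The probability in the theorem is therefore at most $(n+1)\int_0^1\mathbf P(S_p\in\mathcal H)\,dp$. $\square$

**4.3. Subset search.** Under schedule (1), put $\tau_k=w_k/k!$. A probe visits each $k$-set of $\mathcal F$ an average of $1/\tau_k$ times. The next lemma shows that the schedule matches condition (4).

LEMMA 6. *Let $s$ and $k$ be integers between $0$ and $n$. Then $\tau_k\lambda^k\le e^\Lambda(1+\lambda)^s$ for every $\lambda\in(0,\Lambda]$, and $\tau_k\lambda^k\ge(1+\lambda)^s/(n+1)$ for some $\lambda\in(0,\Lambda]$.*

*Proof.* Let

$$\tau'_k=\prod_{0\le i<k}\max\Big\{\frac{s-i}{i+1},\frac1\Lambda\Big\}.$$

Then $1\le\tau_k/\tau_k'\le\prod_{i\ge0}\max\{1,\Lambda/(i+1)\}\le e^\Lambda$. Let $m$ be the number of integers $i\ge0$ with $(s-i)/(i+1)\ge1/\Lambda$. We have $\tau'_k=\binom sk$ for $k\le m$, and $\tau'_k=\binom sm\Lambda^{m-k}$ for $k\ge m$.

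In either case, $\tau_k'\lambda^k$ is at most one term of the binomial expansion of $(1+\lambda)^s$. This proves the first assertion. It equals a largest term if we take $\lambda=(k+1)/(s-k)$ for $k<m$, and $\lambda=\Lambda$ for $k\ge m$. This proves the second. $\square$

The cost of prediction is governed by the parameter

$$R(\mathcal F)=\max_{0\le\lambda\le\Lambda}\frac{Z_{\mathcal F}(\lambda)}{(1+\lambda)^{s^*}} .$$

It compares the lower levels of $\mathcal F$ with those of a cube of the same total mass. It depends only on the number of sets of each size, and not on how the subtrees vary.

THEOREM 7. *There is a choice of $K$, depending only on $n$, $\epsilon$, and $\Lambda$, with the following property. For every hereditary family $\mathcal F$, with probability at least $3/4$, SCH returns a value in $(1\pm\epsilon)Z_{\mathcal F}(\Lambda)$ within $R(\mathcal F)\Delta(n,\epsilon)$ steps.*

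*Proof.* With $\Gamma$ as in Theorem 5, set

$$\delta=\frac{\eta}{4(n+1)},\qquad B=(n+1)e^\Lambda\Gamma,\qquad K=\Big\lceil\frac{4(n+1)B}{\eta^2}\Big\rceil .$$

Then $K\le\Delta(n,\epsilon)$. We verify the two hypotheses of Lemma 2.

First let $s\le s^*$. The distribution $f/\varphi$ on nodes is that of the ordered random set in Theorem 5. Let $m(Q)$ be the probability that $Q$ is one of its initial segments. If $|Q|=k$, each of the $k!$ orderings of $Q$ has a subtree of mass $\varphi\,m(Q)/k!$.

Call $Q$ *heavy* if $\tau_{|Q|}m(Q)>B$, and let $\mathcal H$ be the family of heavy sets. Since $\sum_{|Q|=k}m(Q)\le1$, there are at most $\tau_k/B$ heavy $k$-sets. For $0<\lambda\le\Lambda$, Lemma 6 gives

$$Z_{\mathcal H}(\lambda)\le\frac1B\sum_{k=0}^n\tau_k\lambda^k\le\frac{(1+\lambda)^s}{\Gamma}\le\frac{(1+\lambda)^{s^*}}\Gamma .$$

Declare a node bad if it has a heavy initial segment. By Theorem 5, the bad nodes have mass at most $\eta\varphi/4$.

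Now consider a node $v$ with underlying set $Q$. If $Q$ is heavy, then $\Phi^\circ(v)=0$. Otherwise,

$$w_{|v|}\Phi^\circ(v)\le\tau_{|Q|}m(Q)\varphi\le B\varphi .$$

Lemma 1 yields $\mathbf E|\hat\varphi-\varphi|\le\eta\varphi$.

For the cost, let $N_k$ be the number of $k$-sets in $\mathcal F$, and let $s$ be any guess. By the second assertion of Lemma 6, the expected number of nodes in a probe is

$$\sum_k\frac{N_k}{\tau_k}\le(n+1)^2\max_{0\le\lambda\le\Lambda}\frac{Z_{\mathcal F}(\lambda)}{(1+\lambda)^s}\le(n+1)^2R(\mathcal F)\max\{1,\beta^{s^*-s}\}.$$

The last factor is at most $2L\beta$ in the rounds considered in Lemma 2. Each visited node takes $O(n)$ steps. $\square$

**4.4. The exponent.** We now bound $R(\mathcal F)$ in terms of $\sigma=s^*/n$. Let $h(x)=-x\ln x-(1-x)\ln(1-x)$. The function $h(x)+x\ln\Lambda$ is concave, and on $[0,a]$ it increases from $0$ to $\ln(1+\Lambda)$. For $0<\sigma\le1$, define $\kappa\in(0,a]$ and $\gamma(\sigma)$ by

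$$h(\kappa)+\kappa\ln\Lambda=\sigma\ln(1+\Lambda),\qquad \gamma(\sigma)=h(\kappa)-\sigma h(\kappa/\sigma). \tag{5}$$

Concavity gives $\kappa\le a\sigma$, so the definition makes sense. Put $\gamma(0)=0$.

THEOREM 8. *Let $\mathcal F$ be hereditary, with $Z_{\mathcal F}(\Lambda)=(1+\Lambda)^{\sigma n}$. With probability at least $3/4$, SCH returns a value in $(1\pm\epsilon)Z_{\mathcal F}(\Lambda)$ within $e^{\gamma(\sigma)n}\Delta(n,\epsilon)$ steps. It does not need to know $\sigma$.*

*Proof.* By Theorem 7, it suffices to show that

$$N_k\lambda^k/(1+\lambda)^{s^*}\le e^{\gamma(\sigma)n} \tag{6}$$

for all $k$ and $0<\lambda\le\Lambda$. If $\sigma=0$, then $\mathcal F=\{\emptyset\}$ and this is clear. Otherwise we use the inequality

$$\lambda^x/(1+\lambda)^{s^*}\le e^{-s^*h(x/s^*)}\qquad(0\le x\le s^*), \tag{7}$$

which follows by maximizing over $\lambda$.

For $k\le\kappa n$, we have $N_k\le\binom nk\le e^{nh(k/n)}$. The function $nh(x/n)-s^*h(x/s^*)$ has derivative $\ln((n-x)/(s^*-x))\ge0$, and it equals $\gamma(\sigma)n$ at $x=\kappa n$. Hence (7) gives (6).

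For $k>\kappa n$, equation (5) gives

$$N_k\lambda^k\le\varphi(\lambda/\Lambda)^k\le\varphi(\lambda/\Lambda)^{\kappa n}=e^{nh(\kappa)}\lambda^{\kappa n}.$$

Now apply (7) with $x=\kappa n$. $\square$

For $\Lambda=1$ we have $\sigma=h(\kappa)/\ln2$, so $\gamma$ is an explicit function of $\kappa\in(0,1/2]$. Numerical maximization gives $\max e^\gamma=1.08726\ldots$, near $\kappa=0.126$. Thus $O(1.0873^n)$ steps suffice for every hereditary family when $\epsilon=e^{-o(n)}$. A run that exceeds this bound may be cut off. Table 1 lists some values.

TABLE 1. *Exponents $x$ in the cost $2^{xn+o(n)}$, for $\Lambda=1$.*

| Search itself, $\sigma$ | Enumerate or sample | SCH, $\gamma(\sigma)/\ln2$ |
|---|---|---|
| 0.081 | 0.081 | 0.037 |
| 0.286 | 0.286 | 0.095 |
| 0.546 | 0.454 | 0.121 |
| 0.722 | 0.278 | 0.107 |
| 0.881 | 0.119 | 0.066 |

**4.5. A graph problem.** For a particular class of families, Theorem 7 reduces the analysis to an extremal problem for $R$. For independent sets, that problem can be solved by a symmetrization argument of the kind used by Bollobás [2].

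THEOREM 9. *Let $\Lambda=1$, and let $\mathcal F$ be the family of independent sets of a graph with $n$ vertices. Then*

$$R(\mathcal F)\le(343/243)^{n/7},$$

*with equality for a disjoint union of cliques of order $7$. Hence, for $\epsilon=e^{-o(n)}$, SCH estimates the number of independent sets within $1\pm\epsilon$ in time $O(1.0505^n)$ and polynomial space, with probability at least $3/4$.*

*Proof.* Write $Z_G$ for the polynomial of the independent sets of $G$, and put $c=(343/243)^{1/7}=1.05047\ldots$. Fix $\lambda\in[0,1]$ and let $\theta=\log_2(1+\lambda)$. We must prove that

$$Z_G(\lambda)\le c^nZ_G(1)^\theta. \tag{8}$$

Call two vertices twins if they have the same closed neighborhood. If $G$ is not a disjoint union of cliques, it has adjacent vertices $u,v$ that are not twins. Let their twin classes have sizes $i$ and $j$. These classes together form a clique. If $G'$ is obtained by deleting them, then

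$$Z_G(z)=Z_{G'}(z)+iz\,Z_{G'-N(u)}(z)+jz\,Z_{G'-N(v)}(z).$$

Form $G_u$ by making all $i+j$ vertices twins of $u$, and form $G_v$ likewise. Both graphs have fewer twin classes than $G$, and

$$Z_G=\frac{iZ_{G_u}+jZ_{G_v}}{i+j}.$$

Since $x^\theta$ is concave, (8) for $G_u$ and $G_v$ implies (8) for $G$. By induction, it suffices to treat disjoint unions of cliques. Both sides of (8) multiply over components, so it suffices to treat one clique, of order $r$.

Put $\ell=\log_2(1+r)$. We need $(1+r\lambda)/(1+\lambda)^\ell\le c^r$. This is trivial for $r=1$. For $r\ge2$, the maximum over $\lambda\ge0$ occurs at $\lambda=(r-\ell)/(r(\ell-1))$ and equals

$$M_r=\frac r\ell\Big(\frac r{r-1}\Big)^{\ell-1}\Big(\frac{\ell-1}\ell\Big)^{\ell-1}.$$

In particular, $M_7=343/243$, attained at $\lambda=2/7$. For $r=2,\dots,14$, the values of $10^4(\ln M_r)/r$, rounded to integers, are

$$275,\ 393,\ 449,\ 476,\ 489,\ 492,\ 491,\ 487,\ 482,\ 475,\ 467,\ 459,\ 452 .$$

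The largest occurs at $r=7$. For $r\ge15$, we have $\ell\ge4$ and $(\ell-1)/(r-1)\le3/14$. Thus

$$M_r\le\frac r4\,e^{3/14}\,\frac{27}{64}<0.131\,r,$$

and $(\ln M_r)/r\le0.131/e<0.049<\ln c$. $\square$

**4.6. Assignment search.** The size of the tree now depends on the order of the variables. We estimate it for the order actually given.

THEOREM 10. *There is a choice of $K$, depending only on $d$, $\epsilon$, and $q$, such that the following holds for every collection $\mathcal C$ closed under restriction and for all but a fraction $\epsilon$ of the variable orders. Let $\varphi$ be the number of nodes of depth at most $d$, and let $\sigma=\min\{1,(\log_q\varphi)/d\}$. With probability at least $3/4$, SCH returns a value in $(1\pm\epsilon)\varphi$ within*

$$\varphi^{1-\sigma}\Delta(d,\epsilon)\le q^{d/4}\Delta(d,\epsilon)$$

*steps.*

*Proof.* Set

$$\delta=\frac{\epsilon\eta}{4(d+1)^3},\quad \Gamma=\Gamma(q,d,\delta),\quad B=(d+1)\Gamma,\quad K=\Big\lceil\frac{4(d+1)B}{\eta^2}\Big\rceil .$$

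Then $K\le\Delta(d,\epsilon)$. Choose the order uniformly at random, and let $A_t$ be the set of nodes at depth $t$. Call $x\in A_t$ bad if, for some $0<k<t$, more than $\Gamma|A_t|^{1-k/t}$ members of $A_t$ share its ancestor at depth $k$.

Condition on the *set* of the first $t$ variables. This determines $A_t$, which we may suppose nonempty, and leaves the order of these variables uniform. Fix $0<k<t$ and put $p=k/t$. Let $\nu$ be uniform on the domain. Let $W$ transmit a value with probability $p$ and erase it otherwise. Then (3) holds with equality for $\theta=p$, and we may take $\alpha=q$.

Let $\mathcal H$ consist of the words with exactly $k$ unerased positions that agree with more than $\Gamma|A_t|^{1-p}$ members of $A_t$. Each set of $k$ positions carries at most $|A_t|^p/\Gamma$ such words. Hence

$$\nu'^t(\mathcal H)\le q^{-k}|A_t|^p/\Gamma=\nu^t(A_t)^p/\Gamma .$$

Since $\Gamma\ge\Gamma(q,t,\delta)$, Lemma 3 shows that a uniform member of $A_t$ is sent into $\mathcal H$ with probability at most $\delta$.

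Exactly $k$ positions survive with probability at least $1/(t+1)$. Given this event, they are distributed as the first $k$ variables of the order. Summing over $k$, we find that the expected fraction of bad nodes in $A_t$ is at most $(d+1)^2\delta$. By Markov's inequality, for all but a fraction $\epsilon$ of the orders, these fractions sum over $t$ to at most $\eta/4$. Fix such an order. At most $\eta\varphi/4$ nodes are then bad.

At any depth $t\ge k$, a node at depth $k$ has at most $\Gamma\varphi^{1-k/d}$ descendants that are not bad. This follows from the definition when $0<k<t$, and it is trivial when $k=0$ or $k=t$. For $s\le s^*$ we have $w_k=2^{sk/d}\le\varphi^{k/d}$. Thus $w_{|v|}\Phi^\circ(v)\le B\varphi$, and Lemma 1 gives the first hypothesis of Lemma 2.

In the rounds covered by the second hypothesis, $w_k\ge\varphi^{k/d}/(4L)$. The expected number of nodes in a probe is therefore at most

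$$4L\sum_{k=0}^d\min\{q^k,\varphi\}\,\varphi^{-k/d}.$$

If $\varphi\ge q^d$, each summand is at most $1$. Otherwise $\varphi=q^{\sigma d}$, and each summand is at most $q^{\sigma(1-\sigma)d}$: use $q^k$ for $k\le\sigma d$, and $\varphi$ for $k>\sigma d$. In both cases the bound is $\varphi^{1-\sigma}\le q^{d/4}$. Lemma 2 completes the proof. $\square$

## 5. Optimality

The example of §3.2 shows that the exponent (5) cannot be improved, even by an algorithm that tests arbitrary sets and has unlimited computing power. Hiding one large set above a size threshold is a standard device in oracle lower bounds; see, for example, [6].

THEOREM 11. *Fix $\Lambda>0$ and $0<\sigma<1$. For all large $n$, there is a class of hereditary families, each satisfying $Z_{\mathcal F}(\Lambda)=(1+\Lambda)^{\sigma n+o(n)}$, with the following property. Suppose that on every family in the class, with probability at least $2/3$, an algorithm makes at most $M$ membership tests and estimates $Z_{\mathcal F}(\Lambda)$ within a factor of $2$. Then*

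$$M\ge e^{\gamma(\sigma)n-o(n)}.$$

*Proof.* Let $k=\lfloor\kappa n\rfloor$ and $t=\lceil\sigma n+\sqrt n\rceil$. Let $\mathcal F_0$ consist of all sets of size at most $k$. For each $t$-set $U$, let $\mathcal F_U$ consist of $\mathcal F_0$ and all subsets of $U$. These families form the class. Denote their masses by $\varphi_0$ and $\varphi_U$.

By (5) and Stirling's formula, $\varphi_0$ is within a polynomial factor of $(1+\Lambda)^{\sigma n}$. For large $n$,

$$4\varphi_0<(1+\Lambda)^t\le\varphi_U\le2(1+\Lambda)^t .$$

All the masses thus have the required order, and no answer is correct for both $\mathcal F_0$ and $\mathcal F_U$.

Choose $U$ uniformly, and run the algorithm on both families with the same coins. A tested set $Q$ distinguishes them only if $|Q|>k$ and $Q\subseteq U$. For a fixed $Q$, this has probability at most

$$\pi=\binom t{k+1}\Big/\binom n{k+1}=e^{-\gamma(\sigma)n+o(n)} .$$

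The run on $\mathcal F_0$ is independent of $U$. With probability at least $2/3-M\pi$, it succeeds and the run on $\mathcal F_U$ is identical, hence wrong. Therefore $2/3-M\pi\le1/3$. $\square$

A similar example applies to assignments.

THEOREM 12. *Fix $q\ge2$ and $0<\sigma<1$, and let $d=n$. For all large $n$, there is a class of collections closed under restriction, each having $\varphi=q^{\sigma n+o(n)}$ in every order, with the following property. Suppose that an algorithm receives a uniformly random order and tests only assignments to initial segments of that order. Suppose that on every collection in the class, with probability at least $2/3$ over the order and its coins, it makes at most $M$ tests and estimates $\varphi$ within a factor of $2$. Then*

$$M\ge q^{\sigma(1-\sigma)n-o(n)}.$$

*Proof.* Let $k=\lfloor\sigma n\rfloor$, and let $\mathcal C_0$ consist of all assignments to at most $k$ variables. Its tree has at least $q^k$ and fewer than $2q^k$ nodes.

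For a set $U$ of $k+4$ variables and a full assignment $z$, form $\mathcal C_{U,z}$ by adding all partial assignments that agree with $z$ outside $U$. Its tree has between $q^{k+4}$ and $(n+1)q^{k+4}$ nodes, which is more than four times as many.

Choose $U$ and $z$ uniformly. With probability $1-o(1)$, at least $\sigma(1-\sigma)n-o(n)$ of the first $k+1$ variables lie outside $U$. A test can distinguish $\mathcal C_0$ from $\mathcal C_{U,z}$ only if it agrees with $z$ on all these variables. Given such an order and such a set $U$, each test in the run on $\mathcal C_0$ does so with probability at most $\pi=q^{-\sigma(1-\sigma)n+o(n)}$. Comparing the two runs as before gives $M\pi\ge1/3-o(1)$. $\square$

## 6. Conclusions

When the pruning test is hereditary, a sampling estimate of search cost can be guaranteed without any assumption that subtrees resemble one another. For subset search, the guarantee holds on every input, and its exponent is optimal for each exponential size of the tree. For assignment search over a fixed domain, it holds on every input for most variable orders.

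The bounds carry a subexponential factor, so they say little about trees as small as those of dense random graphs, where Chen's analysis gives a polynomial cost. We have also not treated programs whose variable order or pruning bound changes during the search. It remains open whether a moderate amount of randomization makes such programs predictable as well.

## Appendix

We prove Lemma 3 by the method of [12]. For a function $g$ on $\mathcal Y$, write $(Wg)(x)=\sum_yW(y|x)g(y)$, and write $\nu'(g)$ for its mean under $\nu'$. Fix $0<u<1$.

First, for $g>0$,

$$\Big(\sum_x\nu(x)\exp\big((W\ln g)(x)/\theta\big)\Big)^\theta\le\nu'(g). \tag{9}$$

Indeed, let $C$ be the sum on the left, and let $P$ be the distribution proportional to its terms. By (3) and Jensen's inequality,

$$\theta\ln C=\mathbf E_{PW}\ln g-\theta D(P\|\nu)\le\mathbf E_{PW}\ln g-D(PW\|\nu')\le\ln\nu'(g).$$

Second, a nonnegative random variable $G$ with positive mean satisfies

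$$(\mathbf EG^u)^{1/u}\le\exp\mathbf E\ln\big((1-u)G+u\,\mathbf EG\big). \tag{10}$$

This is a case of reverse hypercontractivity [14]. To prove it, we show that for $z\ge0$ and $v=(1-u)z+u$,

$$z^u-1\le u\ln v+u^2(z-1). \tag{11}$$

The right side minus the left vanishes at $z=1$ and has derivative

$$u\big((1-u)/v+u-z^{u-1}\big).$$

We apply the weighted arithmetic–geometric mean inequality on each side of $1$. For $z\ge1$, it gives $(1-u)/v+u\ge v^{u-1}\ge z^{u-1}$. For $0<z\le1$, it gives $z^{1-u}\le v\le1$, so $(1-u)/v+u\le1/v\le z^{u-1}$. This proves (11). To obtain (10), normalize $\mathbf EG=1$, take expectations in (11), and use $\ln\mathbf EG^u\le\mathbf EG^u-1$.

Now let $g\ge0$ with $\nu'(g)>0$, and put $\tilde g=(1-u)g+u\alpha\nu'(g)$. Since $Wg\le\alpha\nu'(g)$, inequality (10) gives

$$(W(g^u))^{1/u}\le\exp(W\ln\tilde g).$$

This is trivial at points where $Wg=0$. Also, $\nu'(\tilde g)\le e^{u\alpha}\nu'(g)$. Apply (9) to $\tilde g$ and put $F=g^u$. The result is

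$$\|WF\|_{L^{1/(u\theta)}(\nu)}\le e^{u^2\alpha}\,\|F\|_{L^{1/u}(\nu')}. \tag{12}$$

If $\nu'(g)=0$, both sides vanish, so (12) holds for every $F\ge0$.

Inequality (12) extends to $n$ coordinates, with constant $e^{u^2\alpha n}$. To see this, apply it in the first coordinate, exchange the two norms by Minkowski's inequality, and use induction on the remaining coordinates. The exchange is valid because $1/(u\theta)\ge1/u$.

Take $F$ to be the indicator of $\mathcal H$. Restricting the left-hand norm to $A$ and applying Jensen's inequality, we obtain

$$\nu^n(A)^{u\theta}\,\mathbf P(y\in\mathcal H)\le e^{u^2\alpha n}\,\nu'^n(\mathcal H)^u .$$

The hypothesis on $\mathcal H$ now gives

$$\mathbf P(y\in\mathcal H)^{1/u}\le e^{u\alpha n}/\Gamma(\alpha,n,\delta).$$

Finally, put $b=\ln(1/\delta)$ and choose $1/u=1+\sqrt{\alpha n/b}$. Then $u\alpha n\le\sqrt{\alpha nb}$, so the right side is at most $\exp(-b-\sqrt{\alpha nb})=\delta^{1/u}$. $\square$
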